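# A Short Proof of the Convergence Rate for Wavelet Regression with Errors in Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Koo (1999) estimated a regression function with a noisy covariate by a ratio of two linear wavelet deconvolution estimators, and obtained the $L_2$ rate $n^{-s/(2s+2d+1)}$ in probability. They assume ordinary smooth noise of order $d$, a sufficiently regular compactly supported wavelet, a bounded conditional variance, and a design density bounded away from zero and infinity on its support. They also assume that the density and its product with the regression function are of Besov class $B_{spq}$, with $s>1/2$ and $p\ge2$. We give a short proof of this theorem for the same estimator under the same conditions. Bessel's inequality bounds the contribution of each observation, and one geometric series controls both the $L_2$ error and the denominator. No embedding theorem, bound on the density of the observations, or Taylor expansion is needed.

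## 1. Introduction

Suppose that a response $U$ is recorded together with $Y=X+W$, a noisy version of a covariate $X$. The noise $W$ is independent of $(X,U)$ and its law is known. The aim is to recover $\mu(x)=E(U\mid X=x)$ from $n$ independent copies $(Y_m,U_m)$ of $(Y,U)$. If $f$ is the density of $X$ and $\gamma=\mu f$, both $f$ and $\gamma$ can be estimated by deconvolution, which leads to a ratio estimator $\mu^\star=\gamma^\star/f^\star$.

Fan and Truong (1993) studied kernel estimators of this kind, and Koo and Lee (1998) used B-splines. Kim and Koo (1999) used compactly supported wavelets and derived the rate over Besov classes that is restated as Theorem 1 below. Later work concerns modified estimators. Comte and Taupin (2007) treat a trimmed ratio in the Shannon basis, and Chichignoud, Hoang, Pham Ngoc and Rivoirard (2017) treat pointwise risk with a truncated denominator. For wavelet density deconvolution, see Pensky and Vidakovic (1999), Fan and Koo (2002) and Pensky (2002).

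The only earlier proof of Theorem 1 that we know is the original one. It takes boundedness and approximation estimates from Besov embedding theory and bounds the density of $Y$. It then bounds the variance of each coefficient of $f^\star$ and of $\gamma^\star$. Finally it expands the ratio to second order and controls the remainders by the uniform consistency of both estimators. That last step, in their (4.7) and (4.8), applies an inequality between the $L_\infty$ and $L_2$ norms on the approximation space to $f^\star-f$ and $\gamma^\star-\gamma$. These errors need not lie in that space, so a uniform bound on the bias is also required.

Our argument replaces these steps by two deterministic inequalities.

1. The sampling error is treated as one more level in the wavelet expansion of the bias. Summing the levels once, in the norm $\|\cdot\|_2+2^{-j/2}\|\cdot\|_\infty$ at resolution $j$, gives all the boundedness, approximation and uniform estimates that are needed.
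2. The vector of all deconvolved scaling functions, evaluated at any point, has Euclidean length $O(2^{j(d+1/2)})$. Hence the law of $(Y,U)$ enters the variance bound only through $EU^2$.

What remains is Chebyshev's inequality for a single sample mean.

The individual devices have precedents. The level-by-level estimate is the one behind the usual proof of the Besov embeddings; see Härdle, Kerkyacharian, Picard and Tsybakov (1998). Summing variances over all translates by Parseval's identity is the approach of Pensky and Vidakovic (1999) and Comte and Taupin (2007) for band-limited bases. We apply it one frequency band at a time. The exact identity that replaces the Taylor expansion is standard for ratio estimators; Thiam (2026) gives a recent instance. The contribution of this note is the short proof obtained by combining them.

Section 2 fixes the notation for wavelets and Besov spaces. Section 3 recalls the estimator and states the theorem, and Section 4 contains the whole proof.

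## 2. Besov spaces and wavelets

For a function $u$, write $u_{j,k}(x)=2^{j/2}u(2^jx-k)$ and $\hat u(t)=\int e^{-itx}u(x)\,dx$. Put $\Phi_W(t)=Ee^{itW}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $L_2(I)$ and $L_\infty(I)$, where $I=[0,1]$, and $|v|$ is the Euclidean length of a vector $v$. The letter $C$ stands for a constant that may change from line to line. It depends only on the wavelet and on the constants in the hypotheses.

### 2.1. Wavelets

Let $\varphi$ and $\psi$ be a real scaling function and its wavelet, both of class $C^r$ and supported in $[-A,A]$; see Daubechies (1992). Thus, for each $j\ge0$, the functions $\varphi_{j,k}$ and $\psi_{l,k}$ with $l\ge j$ and $k\in\mathbb Z$ form an orthonormal basis of $L_2(\mathbb R)$. Integrating by parts $r$ times gives
$$|\hat\varphi(t)|\le C(1+|t|)^{-r}. \tag{2.1}$$

### 2.2. Besov spaces

As in Kim and Koo (1999), Besov balls are defined through coefficients. For a real or complex $u\in L_p(\mathbb R)$, let $c_{j,k}=\int u\varphi_{j,k}$ and $b_{l,k}=\int u\psi_{l,k}$. Then $u\in B_{spq}(M)$ means that
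$$\|c_{0\cdot}\|_{\ell_p}+\Big\{\sum_{l\ge0}\big(2^{l(s+1/2-1/p)}\|b_{l\cdot}\|_{\ell_p}\big)^q\Big\}^{1/q}\le M,$$
with a supremum over $l$ when $q=\infty$. We use only the immediate consequences
$$|c_{0,k}|\le M,\qquad \|b_{l\cdot}\|_{\ell_p}\le M2^{-l(s+1/2-1/p)}. \tag{2.2}$$

## 3. Linear wavelet estimators

### 3.1. Notation

The covariate $X$ takes its values in $I_a=[-a,1+a]$ for some $a>0$, and the loss is measured on $I$. Let $K_j$ be the set of $k$ such that $\varphi_{j,k}$ is not identically zero on $I$. Its cardinality $J$ satisfies $J\asymp2^j$, meaning that the ratio of the two sides is bounded away from zero and infinity.

### 3.2. Estimators of the density and the regression function

The deconvolved scaling function at level $j$ is
$$(K^j\varphi)(y)=\frac1{2\pi}\int e^{ity}\frac{\hat\varphi(t)}{\Phi_W(2^jt)}\,dt. \tag{3.1}$$
Under the conditions below the integral converges absolutely, by (4.4). It is real, since replacing $t$ by $-t$ conjugates the integrand. Set
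$$\hat\alpha_{j,k}=\frac1n\sum_{m=1}^n(K^j\varphi)_{j,k}(Y_m),\qquad \hat\beta_{j,k}=\frac1n\sum_{m=1}^nU_m\,(K^j\varphi)_{j,k}(Y_m).$$
The estimators of Kim and Koo are
$$f^\star=\sum_{k\in K_j}\hat\alpha_{j,k}\varphi_{j,k},\qquad \gamma^\star=\sum_{k\in K_j}\hat\beta_{j,k}\varphi_{j,k},\qquad \mu^\star=\frac{\gamma^\star}{f^\star}.$$
If $f^\star$ has a zero in $I$, we count the loss $\|\mu^\star-\mu\|_2$ as infinite.

### 3.3. Asymptotic properties

The conditions are those of Kim and Koo (1999), with their numbering.

(A1). $\Phi_W$ has no real zero.

(A2). $M_1^{-1}\le f\le M_1$ on $I_a$.

(A3). $\sigma^2(x)=\operatorname{Var}(U\mid X=x)\le M_2$ on $I_a$.

(A4). $|\Phi_W(t)|\ge M_3(1+|t|)^{-d}$ for all $t$, where $M_3>0$ and $d\ge0$.

(A5). $r>d+1$.

**Remark 3.1.** By (A2), $f$ jumps to zero at the endpoints of $I_a$, so smoothness has to be understood on $I_a$. As usual, a function belongs to $B_{spq}(M)$ on $I_a$ if it agrees there with a member of $B_{spq}(M)$. This asks less than membership on the whole line.

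**Theorem 1** (Kim and Koo, 1999). *Assume (A1)–(A5), and let $f$ and $\gamma$ belong to $B_{spq}(M)$ on $I_a$, where $s>1/2$, $2\le p\le\infty$ and $1\le q\le\infty$. If $J\asymp n^{1/(2s+2d+1)}$, then*
$$\|\mu^\star-\mu\|_2=O_P\big(n^{-s/(2s+2d+1)}\big).$$

We prove the theorem in the following explicit form, which is uniform over the class. For all sufficiently large $n$ and all $\lambda>0$,
$$P\Big(\|\mu^\star-\mu\|_2>\lambda\,n^{-s/(2s+2d+1)}\Big)\le C\big(\lambda^{-2}+J^{1-2s}\big). \tag{3.2}$$

## 4. Proofs

The hypotheses of Theorem 1 are in force throughout. Define the norm
$$N_j(u)=\|u\|_2+2^{-j/2}\|u\|_\infty .$$

**Lemma 1.** *Let $u\in B_{spq}(2M)$, $j\ge0$ and $c=(\int u\varphi_{j,k})_{k\in K_j}$. For every complex vector $z=(z_k)_{k\in K_j}$,*
$$N_j\Big(\sum_{k\in K_j}z_k\varphi_{j,k}-u\Big)\le C\big(|z-c|+2^{-js}\big). \tag{4.1}$$
*In particular, $|u|\le C$ almost everywhere on $\mathbb R$.*

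*Proof.* Let $\theta$ be $\varphi$ or $\psi$, and let $l\ge j$. The functions $\theta_{l,k}$ are orthonormal and bounded by $C2^{l/2}$, and at most $2A+1$ of them are nonzero at any point. Hence, for every finite vector $v$,
$$N_j\Big(\sum_kv_k\theta_{l,k}\Big)\le C2^{(l-j)/2}|v|. \tag{4.2}$$
Every basis function that is not identically zero on $I$ is supported in $[-2A,1+2A]$. Expanding $u1_{[-2A,1+2A]}\in L_2(\mathbb R)$ therefore gives, on $I$,
$$\sum_{k\in K_j}z_k\varphi_{j,k}-u=\sum_{k\in K_j}(z_k-c_k)\varphi_{j,k}-\sum_{l\ge j}\sum_kb_{l,k}\psi_{l,k},$$
where at most $C2^l$ indices $k$ contribute at level $l$. By Hölder's inequality and (2.2), their coefficients have Euclidean length at most $(C2^l)^{1/2-1/p}\|b_{l\cdot}\|_{\ell_p}\le C2^{-ls}$. So (4.2) bounds the left side of (4.1) by
$$C|z-c|+C\sum_{l\ge j}2^{(l-j)/2}2^{-ls}.$$
Since $s>1/2$, the series is at most $C2^{-js}$, which proves (4.1).

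Taking $j=0$ and $z=0$ gives $\|u\|_\infty\le C$. The same bound holds on $\mathbb R$, because the Besov ball is invariant under integer shifts. ∎

**Lemma 2.** *For $j\ge0$ and all real $x$ and $y$,*
$$E\,(K^j\varphi)_{j,k}(x+W)=\varphi_{j,k}(x),\qquad \sum_{k\in\mathbb Z}(K^j\varphi)_{j,k}(y)^2\le C2^{j(2d+1)}. \tag{4.3}$$

*Proof.* Put $G(t)=\hat\varphi(t)/\Phi_W(2^jt)$. By (2.1) and (A4),
$$|G(t)|\le C2^{jd}(1+|t|)^{d-r}, \tag{4.4}$$
and $d-r<-1$ by (A5). From (3.1),
$$(K^j\varphi)_{j,k}(y)=2^{j/2}\cdot\frac1{2\pi}\int e^{-ikt}\,e^{i2^jyt}G(t)\,dt .$$
Set $y=x+W$ and take the expectation under the integral. The factor $\Phi_W(2^jt)$ cancels, and Fourier inversion gives the first assertion.

For the second, split the integral over the intervals $T_\nu=[2\pi\nu,2\pi(\nu+1)]$, $\nu\in\mathbb Z$. Apart from the factor $2^{j/2}$, the contribution of $T_\nu$ is the $k$th Fourier coefficient of $e^{i2^jyt}G(t)$ on that interval. By Bessel's inequality, these coefficients have $\ell_2$ norm at most $\sup_{T_\nu}|G|$. The triangle inequality in $\ell_2$ and (4.4) now give
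$$\Big\{\sum_k(K^j\varphi)_{j,k}(y)^2\Big\}^{1/2}\le 2^{j/2}\sum_\nu\sup_{T_\nu}|G|\le C2^{j(d+1/2)}. \qquad ∎$$

**Proof of Theorem 1.** We treat numerator and denominator together by setting
$$V=1+iU,\qquad h=f+i\gamma,\qquad h^\star=f^\star+i\gamma^\star .$$
On $I_a$, the function $h$ agrees with some $u\in B_{spq}(2M)$. Lemma 1 and (A2) give $|\mu|\le C$ almost everywhere on $I_a$, and then (A3) gives $E|V|^2\le C$. Take $n$ so large that $2A2^{-j}\le a$. Then each $\varphi_{j,k}$ with $k\in K_j$ is supported in $I_a$.

The coefficient vector $z=(\hat\alpha_{j,k}+i\hat\beta_{j,k})_{k\in K_j}$ of $h^\star$ is the mean of $n$ independent copies of $\big(V\,(K^j\varphi)_{j,k}(Y)\big)_{k\in K_j}$. Since $W$ is independent of $(X,U)$, Lemma 2 yields
$$Ez_k=E\,V\varphi_{j,k}(X)=\int h\varphi_{j,k}=c_k,\qquad E|z-c|^2\le\frac{C2^{j(2d+1)}E|V|^2}{n}\le C2^{-2js},$$
where the last step uses $n\asymp2^{j(2s+2d+1)}$. By Lemma 1, the random variable $S=2^{js}N_j(h^\star-h)$ therefore satisfies $ES^2\le C$.

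Suppose that $S\le2^{j(s-1/2)}/(2M_1)$. Then $\|f^\star-f\|_\infty\le1/(2M_1)$, so $f^\star\ge1/(2M_1)$ on $I$. Hence, almost everywhere on $I$,
$$|\mu^\star-\mu|=\frac{|(\gamma^\star-\gamma)-\mu(f^\star-f)|}{f^\star}\le C|h^\star-h|,$$
and so $\|\mu^\star-\mu\|_2\le CS2^{-js}\le CS\,n^{-s/(2s+2d+1)}$.

The event in (3.2) thus requires $S>\min\{\lambda/C,\ 2^{j(s-1/2)}/(2M_1)\}$, and Chebyshev's inequality gives (3.2). Since $J^{1-2s}\to0$, the theorem follows. ∎

**Remark 4.1.** The upper bound in (A2) was not used. Condition (A3), the restriction $X\in I_a$ and the lower bound on $f$ outside $I$ served only to bound $EU^2$. Hence (3.2) also holds for a design density with arbitrary support if (A2) and (A3) are replaced by $f\ge M_1^{-1}$ on $I$ and $EU^2\le M_2$, the other hypotheses being unchanged.

## References

[1] Chichignoud, M., Hoang, V. H., Pham Ngoc, T. M. and Rivoirard, V. (2017). Adaptive wavelet multivariate regression with errors in variables. *Electronic Journal of Statistics,* 11, 682–724.

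[2] Comte, F. and Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statistica Sinica,* 17, 1065–1090.

[3] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[4] Fan, J. and Koo, J.-Y. (2002). Wavelet deconvolution. *IEEE Transactions on Information Theory,* 48, 734–747.

[5] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics,* 21, 1900–1925.

[6] Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications.* Lecture Notes in Statistics 129, Springer, New York.

[7] Kim, W.-C. and Koo, J.-Y. (1999). Wavelet estimation of regression functions with errors in variables. *The Korean Communications in Statistics,* 6, 849–859.

[8] Koo, J.-Y. and Lee, K.-W. (1998). B-spline estimation of regression functions with errors in variable. *Statistics and Probability Letters,* 40, 57–66.

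[9] Pensky, M. (2002). Density deconvolution based on wavelets with bounded supports. *Statistics and Probability Letters,* 56, 261–269.

[10] Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *The Annals of Statistics,* 27, 2033–2053.

[11] Thiam, B. (2026). Partial heteroscedastic deconvolution estimation in nonparametric regression. arXiv:2601.20341.
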